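# Covariance estimation in relative error via Langevin algorithms: the trace is the running time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a Langevin chain must run before its sample covariance matrix lies between $(1-\varepsilon)\Sigma$ and $(1+\varepsilon)\Sigma$, where $\Sigma$ is the covariance matrix of the target. For every smooth log-concave target on $\mathbb R^d$, the answer is time $\operatorname{tr}\Sigma/\varepsilon^2$, up to logarithmic factors in $d/\varepsilon$. Both the upper and the lower bound hold target by target. They extend to the proximal sampler and, under strong log-concavity, to the unadjusted Langevin algorithm (ULA). As a consequence, embarrassingly parallel ULA needs more steps than a single chain by a factor of at least $d\|\Sigma\|/\operatorname{tr}\Sigma$, up to logarithms, and this factor can be of order $d$. The proof derives matrix concentration from the decay of relative entropy along the chain.

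## 1. Introduction

Let $\pi(\mathrm dx)\propto e^{-f(x)}\mathrm dx$ be a log-concave distribution on $\mathbb R^d$ with mean $\mu$ and covariance matrix $\Sigma$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_d>0$. From a point $X_0=x_0$ and a step size $\eta>0$, the unadjusted Langevin algorithm (ULA) generates
$$
X_i=X_{i-1}-\eta\nabla f(X_{i-1})+\sqrt{2\eta}\,Z_i, \tag{1}
$$
where the $Z_i$ are independent standard Gaussian vectors. Each step simulates time $\eta$ of the Langevin diffusion
$$
\mathrm dY_t=-\nabla f(Y_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t .
$$

The output is often used to learn $\Sigma$. The estimate may serve as a preconditioner, as a map to isotropic position, or as a source of standard errors for linear contrasts. Each of these uses requires the error in every direction to be small compared with the variance in that direction.

### 1.1. Problem setting

The sample covariance matrix of points $x_1,\dots,x_n$ with average $\bar x$ is $n^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. We compare two estimators.

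- *Single-chain ULA* discards $m$ steps and returns the sample covariance matrix $\hat\Sigma_n$ of $X_{m+1},\dots,X_{m+n}$.
- *Embarrassingly parallel ULA* runs $N$ independent copies of (1) from $x_0$ and returns the sample covariance matrix $\tilde\Sigma_N$ of their last iterates $X^1_{m+1},\dots,X^N_{m+1}$.

Nakakita (2026) bounds the operator-norm error of both estimators and obtains complexity upper bounds that differ by a logarithm. We consider the relative error and its truncated risk,
$$
\operatorname{err}(S)=\big\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\big\|,\qquad \mathcal R(S)=\mathbb E\big[(\operatorname{err}(S)\wedge1)^2\big]^{1/2}.
$$
Thus $\operatorname{err}(S)\le\varepsilon$ means $(1-\varepsilon)\Sigma\preceq S\preceq(1+\varepsilon)\Sigma$.

A relative error below one requires more than $d$ points, and a chain needs time about $\lambda_1$ to cross the widest direction of $\pi$. Counting nearly independent samples therefore suggests a running time of $d\lambda_1$. On the other hand, narrow directions may be refreshed many times while wide ones barely move. Whether this helps for a general target is unclear, since the directions interact nonlinearly.

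> **Q.** For a given target, how long must one chain run until its sample covariance matrix has relative error $\varepsilon$? Does it have to produce $d$ nearly independent samples, as the parallel scheme does?

We first answer this for chains that preserve $\pi$ exactly. Let $S_n$ be the sample covariance matrix of the stationary diffusion at times $\eta,\dots,n\eta$. Suppose that $\alpha I\preceq\nabla^2f\preceq\beta I$, and put $\kappa=\beta/\alpha$ and $r_0^2=|x_0-\mu|^2+\operatorname{tr}\Sigma$. For $\eta<1/\beta$ and $m\ge1$ we show that
$$
\big|\mathcal R(\hat\Sigma_n)-\mathcal R(S_n)\big|\le\underbrace{12\beta\eta\sqrt{\kappa d}}_{\text{discretization}}+\underbrace{\sqrt{\frac{(1-\alpha\eta)^{m-1}r_0^2}{2\eta m}}}_{\text{initialization}} . \tag{2}
$$
This carries both upper and lower bounds over to ULA. The main task is to determine $\mathcal R(S_n)$.

### 1.2. Main contributions

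- **Concentration in relative error.** For a stationary Langevin diffusion observed at spacing $h$, the relative error after $n$ observations is at most $\sqrt{(d+\operatorname{tr}\Sigma/h)/n}$, up to logarithms (Theorem 1). The same bound holds for the proximal sampler on any log-concave target. It contains no condition number, strong convexity constant or spectral gap.

- **Sharpness for every target.** A matching lower bound holds for each individual target (Theorem 2). At step sizes for which the discretization term in (2) is small, the sample complexity of single-chain ULA is therefore $\tilde\Theta(\operatorname{tr}\Sigma/(\eta\varepsilon^2))$ (Proposition 4).

- **A polynomial separation from embarrassingly parallel ULA.** At the same step size, the parallel scheme needs at least $d\lambda_1/(\eta\varepsilon^2)$ steps, up to logarithms (Proposition 5). The separation compares an upper bound for one method with a lower bound for the other.

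### 1.3. Literature review

*Covariance estimation from Markov chains.* For independent log-concave samples, $O(d/\varepsilon^2)$ points give relative error $\varepsilon$ (Adamczak et al., 2010). The closest result for chains is that of Kook and Zhang (2024, Corollary 10), which builds on Neeman et al. (2024) and covers all targets with a Poincaré inequality. It uses $\tilde O(d/\varepsilon^2)$ points spaced one relaxation time apart. For Langevin-type chains this amounts to time $\tilde O(dC_P/\varepsilon^2)$, where $C_P\ge\lambda_1$ is the Poincaré constant. Nakakita (2026) proves a log-Sobolev inequality for the ULA trajectory and obtains the fluctuation bound $\alpha^{-1}\sqrt{d/(\alpha\eta n)}$ in operator norm. This falls below $\varepsilon\lambda_d$ after time $d/(\alpha^3\lambda_d^2\varepsilon^2)$. Both times are at least $d\lambda_1/\varepsilon^2$.

*Rounding and preconditioning.* Jia et al. (2021) round a convex body at a cost governed by the trace. They do so by alternating between coarse covariance estimates and changes of coordinates; see also Kook and Zhang (2024) and Liu et al. (2026). Hird et al. (2026) and Hofgard and Lindsey (2026) study the cost of learning preconditioners. Our results concern the ordinary sample covariance matrix of one chain that is never adapted.

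*Tools.* We use the Gaussian comparison theorem of Eldan and Lehec (2014), the isoperimetric bound of Klartag (2023), and a matrix martingale inequality of Pisier (2000). Our dyadic decomposition adapts the scalar argument of Peligrad et al. (2007). Bounding a square function by the matrix sum itself goes back to Rudelson (1999). The discretization estimate behind (2) is due to Pedrotti and Whalley (2026).

### 1.4. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a random scalar, vector or matrix $A$, put $\|A\|_p=\mathbb E[\|A\|^p]^{1/p}$. We set $\nu(g)=\int g\,\mathrm d\nu$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\pi)$. Relative entropy is $\mathrm{KL}$, and the quadratic Wasserstein distance is $W_2$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(ed/\varepsilon)$.

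### 1.5. Paper organization

Section 2 states the bounds for chains that preserve $\pi$. Section 3 gives the consequences for ULA. All proofs are in Appendix A.

## 2. Concentration of the sample covariance matrix in relative error

### 2.1. Setup

In this section $\pi$ is any distribution with a log-concave density.

**Definition 1.** Let $P$ be a Markov kernel that leaves $\pi$ invariant, and let $h>0$.

- $P$ satisfies the *entropy condition* $(\mathrm E_h)$ if, for all $k\ge1$ and $\pi$-almost all $x$,
$$
\mathrm{KL}(\delta_xP^k\,\|\,\pi)\le\frac{|x-\mu|^2+\operatorname{tr}\Sigma}{hk}.
$$
- $P$ satisfies the *diffusivity condition* $(\mathrm D_h)$ if it is self-adjoint and positive semi-definite on $L^2(\pi)$, and $\langle g,(I-P)g\rangle\le h\,\pi(|\nabla g|^2)$ for all polynomials $g$ of degree at most two.

The parameter $h$ plays the role of the time covered by one step. Let $(\xi_i)_{i\ge0}$ be a stationary chain with kernel $P$. Let $\bar\xi_n$ and $S_n$ be the sample mean and sample covariance matrix of $\xi_1,\dots,\xi_n$, and put
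$$
v=d+\frac{\operatorname{tr}\Sigma}{h}.
$$

### 2.2. Concentration bound and its sharpness

**Theorem 1.** *Suppose that $P$ satisfies $(\mathrm E_h)$. Let $n\ge v$ and $\delta\in(0,1]$, and set*
$$
\Gamma_\delta=\log^5\!\Big(\frac{edn}{v\delta}\Big)\sqrt{\frac vn}.
$$
*Then, with probability at least $1-\delta$,*
$$
\operatorname{err}(S_n)\vee\big|\Sigma^{-1/2}(\bar\xi_n-\mu)\big|\le C(\Gamma_\delta+\Gamma_\delta^2).
$$
*Moreover, $\mathcal R(S_n)\le C\Gamma_1$.*

If the initial law has density at most $M$ with respect to $\pi$, the probability bound holds with $1-M\delta$ in place of $1-\delta$.

**Theorem 2.** *Suppose that $P$ satisfies $(\mathrm E_h)$ and $(\mathrm D_h)$.*

*(a) If $n\le v/(32\log(ed))$, then $\mathcal R(S_n)\ge1/2$.*

*(b) If $n\ge Cv\log^{20}(ed)$, then $\mathcal R(S_n)\ge c\sqrt{v/n}$.*

The proximal sampler with step size $h$ (Lee et al., 2021) moves from $x$ in two stages. It draws $z\sim\mathcal N(x,hI)$, and then draws the new state from $\pi^z(\mathrm dx')\propto e^{-|x'-z|^2/(2h)}\pi(\mathrm dx')$.

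**Proposition 3.** *Conditions $(\mathrm E_h)$ and $(\mathrm D_h)$ hold for:*

*(i) the time-$h$ kernel $P_h$ of the Langevin diffusion, if $f\in\mathcal C^2$ is convex with bounded Hessian;*

*(ii) the proximal sampler with step size $h$, for every log-concave $\pi$;*

*(iii) independent sampling, $P(x,\cdot)=\pi$, if $h\ge C_P$.*

The entropy bounds in (i) and (ii) are known (Bobkov et al., 2001; Chen et al., 2022). We verify them in the appendix for completeness.

For the diffusion observed at any spacing $h\le\operatorname{tr}\Sigma/d$, the two theorems say that relative error $\varepsilon$ takes time $nh=\tilde\Theta(\operatorname{tr}\Sigma/\varepsilon^2)$. Taking $h=\operatorname{tr}\Sigma/d$ shows that it suffices to store $\tilde O(d/\varepsilon^2)$ points, spaced by the *average* eigenvalue of $\Sigma$.

For the proximal sampler the number of steps is $\tilde\Theta((d+\operatorname{tr}\Sigma/h)/\varepsilon^2)$. The bound of Kook and Zhang (2024) is $\tilde O((d+dC_P/h)/\varepsilon^2)$, which can be larger by a factor of order $d$.

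### 2.3. Technical remarks on Theorem 1

A spectral gap assigns the same correlation time to every direction, and so does a Euclidean log-Sobolev inequality for the trajectory. We instead track the total information that the chain retains.

By $(\mathrm E_h)$, after $k$ steps it retains at most about $v/k$ nats about its starting point. We show that the conditional second-moment matrix of the whitened state then has norm at most about $1+v/k$. Next we split the error into martingales, one for each dyadic lag $k$. The martingale at lag $k$ averages $n/k$ increments with matrix variance about $v/k$. Every lag therefore contributes about $\sqrt{v/n}$.

Passing from entropy to second moments at this rate requires subgaussian tails. A whitened log-concave vector has only exponential tails in general. Lemma 11 restores subgaussianity in all directions at once by deleting one set of small probability.

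## 3. Sample complexity of covariance estimation in relative error

**Assumption 1.** $f\in\mathcal C^2(\mathbb R^d)$ and $\alpha I\preceq\nabla^2f\preceq\beta I$, where $0<\alpha\le\beta$.

Recall that $\kappa=\beta/\alpha$ and $r_0^2=|x_0-\mu|^2+\operatorname{tr}\Sigma$. We consider accuracies and step sizes with
$$
0<\varepsilon\le\frac14,\qquad 0<\eta\le\frac{\varepsilon}{48\beta\sqrt{\kappa d}} . \tag{3}
$$

### 3.1. Sample complexity for single-chain ULA

**Proposition 4.** *Suppose that Assumption 1 and (3) hold, and that*
$$
m\ge\frac{8r_0^2}{\eta\varepsilon^2}\wedge\Big(1+\frac1{\alpha\eta}\log\Big(e+\frac{8\alpha r_0^2}{\varepsilon^2}\Big)\Big).
$$
*Let $n(\varepsilon)$ be the least positive integer such that $\mathcal R(\hat\Sigma_n)\le\varepsilon$ for all $n\ge n(\varepsilon)$. Then*
$$
\frac{c}{\log^{21}(ed)}\,\frac{\operatorname{tr}\Sigma}{\eta\varepsilon^2}\le n(\varepsilon)\le C\log^{10}\!\Big(\frac d\varepsilon\Big)\frac{\operatorname{tr}\Sigma}{\eta\varepsilon^2}.
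$$
*If $\varepsilon\le c\log^{-10}(ed)$, the logarithm on the left can be omitted.*

If $|x_0-\mu|^2\le\operatorname{tr}\Sigma$, the total number of steps, including burn-in, is thus
$$
m+n(\varepsilon)=\tilde O\Big(\frac{\operatorname{tr}\Sigma}{\eta\varepsilon^2}\Big). \tag{4}
$$

If $x_0$ is the minimizer of $f$, then $\operatorname{tr}\Sigma\le r_0^2\le d/\alpha$ (Durmus and Moulines, 2019). The largest step size in (3) then gives $\tilde O((\kappa d)^{3/2}\varepsilon^{-3})$ steps in total. For comparison, Proposition 2 of Nakakita (2026), applied with operator-norm accuracy $\varepsilon/\beta$ and constant confidence, gives $O(\kappa^6d^3\varepsilon^{-4})$. Part of this improvement comes from the larger step size allowed by Pedrotti and Whalley (2026). The rest comes from the shorter running time.

Proposition 4 is a mean-square guarantee, so it gives probability bounds through Chebyshev's inequality. We do not claim that the logarithmic exponents or the step size (3) are optimal. The lower bounds concern the sample covariance matrix, not arbitrary estimators.

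### 3.2. Comparison with embarrassingly parallel ULA

**Proposition 5.** *Suppose that Assumption 1 holds.*

*(a) If $\eta<1/\beta$ and $\mathcal R(\tilde\Sigma_N)\le1/2$, then $N\ge d+1$ and $m+1\ge\lambda_1/(4\eta)$.*

*(b) If (3) holds and $\mathcal R(\tilde\Sigma_N)\le\varepsilon$ for all $N\ge N_{\rm ep}$ and $m\ge m_{\rm ep}$, then*
$$
N_{\rm ep}(m_{\rm ep}+1)\ge\frac{c}{\log^{20}(ed)}\,\frac{d\lambda_1}{\eta\varepsilon^2}. \tag{5}
$$

Up to logarithms, the ratio of (5) to (4) is $d\lambda_1/\operatorname{tr}\Sigma$, the largest eigenvalue divided by the average eigenvalue.

For example, take any target satisfying Assumption 1 with $\lambda_j=1/j$, and start within distance one of $\mu$. At fixed accuracy, a single chain needs time polylogarithmic in $d$, whereas the parallel chains need total time at least $d/4$. The single chain learns the variance in every direction in the time it takes to cross the widest direction polylogarithmically many times.

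## Appendix A. Proofs

### A.1. Preliminaries

**Lemma 6** (Seminorms of log-concave vectors). *Let $X$ be a centred log-concave vector in $\mathbb R^d$ with identity covariance. Let $Z$ be standard Gaussian and let $q$ be a seminorm.*

*(a) For $p\ge1$, we have $\|q(X)\|_p\le Cp\,\mathbb Eq(X)$ and $\mathbb P(q(X)>Cp\,\mathbb Eq(X))\le e^{-p}$.*

*(b) $\mathbb Eq(X)\le C\log(ed)\,\mathbb Eq(Z)$.*

*Proof.* Part (a) is Borell's lemma (Borell, 1974) followed by Markov's inequality. Part (b) is immediate for $d=1$. For $d\ge2$, Theorem 1 of Eldan and Lehec (2014) states that every norm $q$ satisfies
$$
\mathbb Eq(X)\le C\tau_d\sqrt{\log d}\;\mathbb Eq(Z).
$$
Here $\tau_d$ is the supremum of the Frobenius norm of $M=\mathbb E[(\theta^\top X)XX^\top]$ over all such $X$ and all unit vectors $\theta$. By Klartag (2023), the Poincaré constant of $X$ is at most $C\log d$. Hence
$$
\|M\|_F^2=\mathbb E[(\theta^\top X)X^\top MX]\le\operatorname{Var}(X^\top MX)^{1/2}\le C\sqrt{\log d}\,\|M\|_F ,
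$$
so $\tau_d\le C\sqrt{\log d}$. For a seminorm, apply the result to $q+t|\cdot|$ and let $t\downarrow0$. ∎

**Lemma 7** (Matrix martingales; Pisier, 2000). *Let $\Delta_1,\dots,\Delta_N$ be bounded martingale differences with values in the symmetric matrices of order $d+1$. For every even integer $p\ge4\vee\log(ed)$,*
$$
\Big\|\sum_l\Delta_l\Big\|_p\le Cp\,\Big\|\sum_l\Delta_l^2\Big\|_{p/2}^{1/2}.
$$

*Proof.* Inequality (0.1) of Pisier (2000) gives
$$
\mathbb E\Big[\operatorname{tr}\Big(\sum_l\Delta_l\Big)^p\Big]^{1/p}\le Cp\;\mathbb E\Big[\operatorname{tr}\Big(\sum_l\Delta_l^2\Big)^{p/2}\Big]^{1/p}.
$$
Passing to operator norms costs a factor $(d+1)^{1/p}\le e$. ∎

The next lemma is the shifted composition argument of Altschuler and Chewi (2023).

**Lemma 8** (Decay of entropy). *Suppose that a kernel $Q$ satisfies $\mathrm{KL}(\delta_xQ\|\delta_{x'}Q)\le a|x-x'|^2$ and $W_2(\delta_xQ,\delta_{x'}Q)\le|x-x'|$ for all $x,x'$. Then $\mathrm{KL}(\delta_xQ^k\|\delta_{x'}Q^k)\le a|x-x'|^2/k$ for all $k\ge1$.*

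*Proof.* We use induction on $k$. For $k\ge2$, put $z=x'+(x-x')/k$ and let $(U,U')$ be an optimal coupling of $\delta_xQ$ and $\delta_zQ$. Given this pair, draw $W$ from $\delta_UQ^{k-1}$. Compare the law of $(U',W)$ with $Q(x',\mathrm du)Q^{k-1}(u,\mathrm dw)$. Data processing, the chain rule and convexity give
$$
\begin{aligned}
\mathrm{KL}(\delta_xQ^k\|\delta_{x'}Q^k)&\le\mathrm{KL}(\delta_zQ\|\delta_{x'}Q)+\mathbb E\,\mathrm{KL}(\delta_UQ^{k-1}\|\delta_{U'}Q^{k-1})\\
&\le a|x-x'|^2\Big(\frac1{k^2}+\frac{(1-1/k)^2}{k-1}\Big)=\frac{a|x-x'|^2}{k}.\qquad∎
\end{aligned}
$$

Let $R_\eta$ be the kernel of (1). If $0\preceq\alpha I\preceq\nabla^2f\preceq\beta I$ and $\eta<1/\beta$, the map $x\mapsto x-\eta\nabla f(x)$ is $(1-\alpha\eta)$-Lipschitz. Lemma 8 then yields
$$
\mathrm{KL}(\delta_xR_\eta^k\|\delta_{x'}R_\eta^k)\le\frac{|x-x'|^2}{4\eta k}. \tag{6}
$$

The Langevin semigroup $P_t=e^{t\mathcal L}$ is self-adjoint and positive semi-definite on $L^2(\pi)$, with Dirichlet form $\pi(|\nabla g|^2)$ (Bakry et al., 2014). For Lipschitz or polynomial $g$ and $Y_0\sim\pi$, the spectral theorem gives
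$$
\tfrac12\mathbb E|g(Y_t)-g(Y_0)|^2=\langle g,(I-P_t)g\rangle\le t\,\pi(|\nabla g|^2). \tag{7}
$$

Pedrotti and Whalley (2026) state the following estimate in the limit $i\to\infty$. We repeat their argument because we need it for every $i$.

**Lemma 9** (Discretization error). *Let Assumption 1 hold and $\eta<1/\beta$. Let $Y_0\sim\pi$, and let $(X_i')$ be ULA started at $Y_0$ and driven by the increments of the same Brownian motion. Then $\|X'_i-Y_{i\eta}\|_2\le4\eta\sqrt{\kappa\beta d}$ for all $i$.*

*Proof.* The error $e_i=X_i'-Y_{i\eta}$ satisfies
$$
e_{i+1}=(I-\eta H_i)e_i+b_i,\qquad b_i=\int_{i\eta}^{(i+1)\eta}\big(\nabla f(Y_t)-\nabla f(Y_{i\eta})\big)\mathrm dt ,
$$
where $\alpha I\preceq H_i\preceq\beta I$ and $H_i$ is determined at time $i\eta$. By (7) and the Cauchy–Schwarz inequality, $\mathbb E|b_i|^2\le\eta^3\beta^2d$.

Define $g=\psi(-\mathcal L)\nabla f$ coordinatewise, where
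$$
\psi(s)=\frac{\int_0^\eta(1-e^{-ts})\,\mathrm dt}{1-e^{-\eta s}}\in[0,\eta],\qquad\psi(0)=\frac\eta2 .
$$
Then $(P_\eta-I)g=\int_0^\eta(P_t-I)\nabla f\,\mathrm dt$. Hence $\zeta_i=b_i-g(Y_{(i+1)\eta})+g(Y_{i\eta})$ has conditional mean zero given the past at time $i\eta$. From $\psi\le\eta$, $\pi(|\nabla f|^2)=\pi(\Delta f)\le\beta d$ and (7), we get
$$
\pi(|g|^2)\le\eta^2\beta d,\qquad\mathbb E|g(Y_\eta)-g(Y_0)|^2\le2\eta^3\beta^2d,\qquad\mathbb E|\zeta_i|^2\le6\eta^3\beta^2d .
$$

The vector $w_i=e_i-g(Y_{i\eta})$ satisfies $w_{i+1}=(I-\eta H_i)w_i-\eta H_ig(Y_{i\eta})+\zeta_i$. Apply the inequality $((1-a)s-at)^2\le(1-a)s^2+at^2$, valid for $a\in[0,1]$, in an eigenbasis of $H_i$. This gives
$$
\mathbb E|w_{i+1}|^2\le(1-\alpha\eta)\,\mathbb E|w_i|^2+7\eta^3\beta^2d .
$$
Since $\mathbb E|w_0|^2\le\eta^2\beta d$, induction gives $\mathbb E|w_i|^2\le7\eta^2\kappa\beta d$. The claim follows from $\sqrt7+1\le4$. ∎

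**Lemma 10** (Stability of the error). *Under Assumption 1, $\lambda_d\ge1/\beta$. Moreover, the sample covariance matrices $S$ of $x_1,\dots,x_n$ and $S'$ of $x_1',\dots,x_n'$ satisfy*
$$
\big|\operatorname{err}(S)\wedge1-\operatorname{err}(S')\wedge1\big|\le3\Big(\frac\beta n\sum_i|x_i-x_i'|^2\Big)^{1/2}.
$$

*Proof.* Let $u$ be a unit vector. Integration by parts gives $\pi(u^\top(x-\mu)\,u^\top\nabla f)=1$ and $\pi((u^\top\nabla f)^2)\le\beta$. The Cauchy–Schwarz inequality then gives $u^\top\Sigma u\ge1/\beta$.

The number $s_u=(u^\top\Sigma^{-1/2}S\Sigma^{-1/2}u)^{1/2}$ is a seminorm of $(x_1,\dots,x_n)$, and it is at most $(\beta n^{-1}\sum_i|x_i|^2)^{1/2}$. We have $\operatorname{err}(S)\wedge1=\sup_u(|s_u^2-1|\wedge1)$, and the function $s\mapsto|s^2-1|\wedge1$ is $3$-Lipschitz. ∎

### A.2. Proof of Theorem 1

Put $y(x)=\Sigma^{-1/2}(x-\mu)$ and $\phi(x)=(1,y(x))\in\mathbb R^{d+1}$, so that $\pi(\phi\phi^\top)=I$. Define
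$$
M_n=\frac1n\sum_{i=1}^n\phi(\xi_i)\phi(\xi_i)^\top,\qquad E_n=\|M_n-I\| .
$$
For a unit vector $u\in\mathbb R^d$,
$$
u^\top\Sigma^{-1/2}S_n\Sigma^{-1/2}u=\min_{a\in\mathbb R}\,(a,u)^\top M_n(a,u)\in[1-E_n,\,1+E_n].
$$
Also, the first column of $M_n-I$ is $(0,y(\bar\xi_n))$. Therefore
$$
\operatorname{err}(S_n)\vee|y(\bar\xi_n)|\le E_n, \tag{8}
$$
and it suffices to bound $E_n$.

**Lemma 11** (Subgaussianity off a small set). *For every $\ell\ge1$ there are a Borel set $G$ and a number $1\le K\le C\ell\log(ed)$ such that $\pi(G^c)\le e^{-\ell}$, $|\phi|^2\le K^2d$ on $G$, and*
$$
\int_G\exp\big((u^\top\phi)^2/K^2\big)\,\mathrm d\pi\le6\qquad\text{for all unit }u\in\mathbb R^{d+1}.
$$

*Proof.* Let $\mathcal U$ be a finite $1/2$-net of the unit sphere of $\mathbb R^{d+1}$. Its convex hull contains the ball of radius $1/2$.

(Step 1: an average over directions) For a probability vector $\rho$ on $\mathcal U$, define the Orlicz seminorm
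$$
q_\rho(z)=\inf\Big\{t>0:\sum_{u\in\mathcal U}\rho_ue^{(u^\top z)^2/t^2}\le2\Big\}.
$$
Let $z=(0,Z)$ with $Z$ standard Gaussian, and let $A=\sum_u\rho_ue^{(u^\top z)^2/4}$. Then $A\ge1$ and $\mathbb EA\le\sqrt2$. By Jensen's inequality,
$$
\sum_u\rho_ue^{(u^\top z)^2/(4A)}\le A^{1/A}<2 .
$$
Hence $q_\rho(z)^2\le4A$ and $\mathbb Eq_\rho(z)\le3$. We also have $q_\rho((1,0))\le2$.

By Lemma 6 we can choose $K_0=C\ell\log(ed)\ge1$, independent of $\rho$, so that each of the sets
$$
G_\rho=\{q_\rho(\phi)\le K_0\},\qquad G_0=\{|\phi|^2\le K_0^2d\}
$$
has $\pi$-probability at least $1-e^{-\ell}/4$.

(Step 2: all directions at once) Let $\mathcal W$ be the convex set of Borel functions $w:\mathbb R^d\to[0,1]$ that vanish outside $G_0$ and satisfy $\pi(w)\ge1-e^{-\ell}/2$. Map $w\in\mathcal W$ to the vector $T(w)\in\mathbb R^{\mathcal U}$ with coordinates
$$
T_u(w)=\pi\big(w\,e^{(u^\top\phi)^2/K_0^2}\big).
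$$
Suppose that the convex set $T(\mathcal W)$ does not meet $(-\infty,3)^{\mathcal U}$. A separating hyperplane then gives a probability vector $\rho$ with $\sum_u\rho_uT_u(w)\ge3$ for all $w\in\mathcal W$. But $w=\mathbf 1_{G_\rho\cap G_0}$ belongs to $\mathcal W$ and makes this sum at most $2$, a contradiction.

So some $w\in\mathcal W$ has $T_u(w)<3$ for every $u\in\mathcal U$. Let $G=\{w\ge1/2\}\subset G_0$. Then $\pi(G^c)\le2\pi(1-w)\le e^{-\ell}$, and
$$
\int_Ge^{(u^\top\phi)^2/K_0^2}\,\mathrm d\pi\le6\qquad(u\in\mathcal U).
$$
The left side is convex in $u$, so the bound extends to $|u|\le1/2$. Take $K=2K_0$. ∎

With this set $G$, define the bounded matrix function $F=\mathbf 1_G\,\phi\phi^\top$.

**Lemma 12** (From entropy to matrix variance). *Let $\nu$ be a probability measure and put $D=\nu(F)-\pi(F)$. If $a\ge K^2(\mathrm{KL}(\nu\|\pi)\wedge d)$, then*
$$
D\succeq-I,\qquad\|D\|\le C(\sqrt a+a),\qquad D^2\preceq Ca\,(2I+D).
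$$

*Proof.* The first claim follows from $F\succeq0$ and $\pi(F)\preceq I$.

Let $H=\mathrm{KL}(\nu\|\pi)$. If $H\ge d$, the second claim follows from $0\preceq F\preceq K^2dI$. If $H=0$, it is trivial. Otherwise, fix a unit vector $u$ and put $g=u^\top Fu$. Lemmas 6(a) and 11 give $\pi(g^4)\le C$ and $\pi(e^{g/K^2})\le7$. For $|s|\le1/(2K^2)$, Taylor's formula and the Cauchy–Schwarz inequality yield
$$
\log\pi(e^{sg})\le s\pi(g)+\tfrac12s^2\pi\big(g^2e^{|s|g}\big)\le s\pi(g)+Cs^2 .
$$
The entropy inequality $s\nu(g)\le H+\log\pi(e^{sg})$, used with both signs of $s$, gives
$$
|\nu(g)-\pi(g)|\le H/s+Cs\qquad\text{for }0<s\le1/(2K^2).
$$
Choosing $s=\sqrt H\wedge(2K^2)^{-1}$, we obtain $\|D\|\le C(\sqrt H+K^2H)\le C(\sqrt a+a)$.

Finally, let $t$ be an eigenvalue of $D$. Since $t\ge-1$, we have $2+t\ge1\vee|t|$. If $a\le1$ then $t^2\le Ca$, and if $a>1$ then $t^2\le Ca|t|$. In both cases $t^2\le Ca(2+t)$. ∎

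*Proof of Theorem 1.* Put $L=\log(edn/(v\delta))\ge\log(ed)$. Choose an even integer $p\in[4L,6L]$, and apply Lemma 11 with $\ell=2L$. Then $K\le CL^2$.

(Step 1: dyadic lags) For $j\ge0$ define
$$
D_j=P^{2^j-1}F-\pi(F),\qquad V(x)=d+\frac{|x-\mu|^2+\operatorname{tr}\Sigma}h,\qquad a_j=2K^2\big(d\wedge2^{-j}V\big).
$$
Then $P^{2^j}D_j=D_{j+1}$ and $a_{j+1}\le a_j$. Lemma 6(a) gives $\|V(\xi_0)\|_p\le Cp^2v$.

Lemma 12 applies with $\nu=\delta_xP^{2^j-1}$ and $a=a_j(x)$. For $j\ge1$ this follows from $(\mathrm E_h)$, and for $j=0$ it follows from $a_0=2K^2d$. Hence, $\pi$-almost everywhere,
$$
D_j\succeq-I,\qquad\|D_j\|\le C(\sqrt{a_j}+a_j),\qquad D_j^2\preceq Ca_j(2I+D_j). \tag{9}
$$

Let $J=\lceil\log_2n\rceil$ and $N_j=\lceil n/2^j\rceil$. Define
$$
u_j=\frac{2^j}n\max_{N\le N_j}\Big\|\sum_{l=1}^ND_j(\xi_{l2^j})\Big\|_p,\qquad u_*=\max_{0\le j\le J}u_j .
$$
These numbers are finite because $F$ is bounded.

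(Step 2: a recursion) Fix $j<J$ and $N\le N_j$. Note that $N_j\le2n/2^j$. Put
$$
T=\sum_{l=1}^ND_j(\xi_{l2^j}),\qquad T'=\sum_{l=1}^ND_{j+1}(\xi_{(l-1)2^j}).
$$
Splitting $T'$ by the parity of $l$ gives two sums with spacing $2^{j+1}$ and at most $\lceil N_j/2\rceil=N_{j+1}$ terms each. By stationarity, $\|T'\|_p\le2^{-j}n\,u_{j+1}$.

By the Markov property, $T-T'$ is the sum of the martingale differences
$$
\Delta_l=D_j(\xi_{l2^j})-D_{j+1}(\xi_{(l-1)2^j}).
$$
Let $a_j^*=\max_{0\le l\le N_j}a_j(\xi_{l2^j})$. Symmetric matrices satisfy $(A-B)^2\preceq2A^2+2B^2$, so (9) gives
$$
\sum_{l=1}^N\Delta_l^2\preceq Ca_j^*\,(4NI+T+T').
$$
By Hölder's inequality,
$$
\Big\|\sum_l\Delta_l^2\Big\|_{p/2}\le C\|a_j^*\|_p\;2^{-j}n\,(1+u_*).
$$
Lemma 7 now yields
$$
u_j\le u_{j+1}+\gamma_j\sqrt{1+u_*},\qquad\gamma_j=Cp\sqrt{\frac{2^j\|a_j^*\|_p}n}. \tag{10}
$$

(Step 3: summing over lags) If $2^j\le v/d$, use $a_j^*\le2K^2d$. The resulting bounds on $\gamma_j$ form a geometric series whose sum is at most $CpK\sqrt{v/n}$.

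If $2^j>v/d$ and $j<J$, then $N_j+1\le3nd/v\le3e^p$. Therefore
$$
\|a_j^*\|_p\le(N_j+1)^{1/p}\|a_j(\xi_0)\|_p\le CK^2p^22^{-j}v ,
$$
and $\gamma_j\le Cp^2K\sqrt{v/n}$. There are at most $CL$ such indices. Altogether,
$$
\sum_{j<J}\gamma_j\le CLp^2K\sqrt{v/n}\le C\Gamma_\delta .
$$

At the last level, $N_J=1$ and $n\le2^J<2n$. Also $\|a_J(\xi_0)\|_p\le CK^2p^2v/n\le C\Gamma_\delta^2$. So (9) gives $u_J\le C(\Gamma_\delta+\Gamma_\delta^2)$. Summing (10), we obtain
$$
u_*\le C(\Gamma_\delta+\Gamma_\delta^2)+C\Gamma_\delta\sqrt{u_*},
$$
and hence $u_*\le C(\Gamma_\delta+\Gamma_\delta^2)$.

(Step 4: removing the truncation) Let $F'=\phi\phi^\top-F$. Then
$$
M_n-I=\frac1n\sum_{i=1}^nD_0(\xi_i)+\frac1n\sum_{i=1}^n\big(F'(\xi_i)-\pi(F')\big).
$$
By Markov's inequality, the first term has norm at most $eu_0$, except with probability $e^{-p}\le\delta/2$. For the second term,
$$
\pi(\|F'\|)\le\pi(|\phi|^4)^{1/2}\pi(G^c)^{1/2}\le Cde^{-L}\le C\delta v/n .
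$$
So its norm is at most $Cv/n\le C\Gamma_\delta^2$, except with probability $\delta/2$. Thus $E_n\le C(\Gamma_\delta+\Gamma_\delta^2)$ with probability at least $1-\delta$, and (8) gives the first assertion.

Since $\Gamma_\delta\le(1+\log\delta^{-1})^5\,\Gamma_1$, integrating the tail bound gives
$$
\|E_n\|_4\le C(\Gamma_1+\Gamma_1^2). \tag{11}
$$
Together with (8) and $\mathcal R\le1$, this proves $\mathcal R(S_n)\le C\Gamma_1$. ∎

### A.3. Proof of Theorem 2

Work in an eigenbasis of $\Sigma$, so that the coordinates of $y$ satisfy $|\nabla y_j|^2=1/\lambda_j$. Put $v_j=1+\lambda_j/h$. Then $v=\sum_jv_j$.

*Proof of (a).* If $n\le d$, then $S_n$ is singular and $\mathcal R(S_n)=1$. So let $n>d$, and choose $k\le d$ to maximize $kv_k$. Then $v\le kv_k\sum_{j\le d}1/j\le kv_k\log(ed)$, so $n\le kv_k/32$. Since $k<n$, it follows that
$$
n\le\frac{k\lambda_k}{16h}.
$$

Let $z_i=(y_1(\xi_i),\dots,y_k(\xi_i))$, and let $A$ be the sample covariance matrix of $z_1,\dots,z_n$. By $(\mathrm D_h)$ and the operator inequality $I-P^s\preceq s(I-P)$,
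$$
\mathbb E|z_{i+s}-z_i|^2=2\sum_{j\le k}\langle y_j,(I-P^s)y_j\rangle\le\frac{2shk}{\lambda_k}.
$$
Divide $\{1,\dots,n\}$ into $\lceil k/2\rceil$ intervals whose lengths differ by at most one. Let $i^-$ be the first index of the interval containing $i$. Then $i-i^-\le2n/k$, and so
$$
\mathbb E|z_i-z_{i^-}|^2\le\frac{4nh}{\lambda_k}\le\frac k4 .
$$

The points $z_{i^-}$ lie in an affine subspace of dimension at most $k/2$. Hence there is an orthogonal projection $\Pi$ of rank at least $k/2$ that sends them all to one point. It follows that
$$
\frac k2\lambda_{\min}(A)\le\operatorname{tr}(\Pi A\Pi)\le\frac1n\sum_i|\Pi z_i-\Pi z_{i^-}|^2\le\frac1n\sum_i|z_i-z_{i^-}|^2 .
$$
Thus $\mathbb E\lambda_{\min}(A)\le1/2$. Since $\operatorname{err}(S_n)\wedge1\ge1-\lambda_{\min}(A)$, we get $\mathcal R(S_n)\ge1/2$. ∎

*Proof of (b).* Consider the centred functions $g_j=y_1y_j-\mathbf 1_{\{j=1\}}$, $j=1,\dots,d$.

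We first check that $\pi(g_j^2)\ge c$. The vector $(y_1,y_j)$, or the scalar $y_1$ if $j=1$, is isotropic and log-concave. Its density is therefore bounded by an absolute constant (Lovász and Vempala, 2007). It lies in the ball of radius $2$ with probability at least $1/2$. The part of this ball where $|g_j|\le t$ has Lebesgue measure tending to zero as $t\downarrow0$. Hence $\pi(|g_j|>t)\ge1/4$ for some absolute $t>0$.

Next, $\pi(|\nabla g_j|^2)\le4/\lambda_j$. By $(\mathrm D_h)$,
$$
\theta_j:=\frac{\langle g_j,(I-P)g_j\rangle}{\pi(g_j^2)}\le1\wedge\frac{Ch}{\lambda_j}\le\frac C{v_j}.
$$
The spectrum of $P$ lies in $[0,1]$, so Jensen's inequality gives $\langle g_j,P^sg_j\rangle\ge\pi(g_j^2)(1-\theta_j)^s$. Consequently,
$$
\begin{aligned}
\mathbb E\Big(\frac1n\sum_{i=1}^ng_j(\xi_i)\Big)^2&\ge\frac cn\sum_{s=0}^{n-1}\Big(1-\frac sn\Big)(1-\theta_j)^s\\
&\ge\frac c{2n}\sum_{s=0}^{n-1}(1-\theta_j)^s\ge\frac{c}{2(1+n\theta_j)} .
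\end{aligned}
$$
The second step is Chebyshev's sum inequality, and the third uses $(1-\theta)^n\le(1+n\theta)^{-1}$. Since $n\ge v_j$, the last expression is at least $cv_j/n$.

These $d$ averages form the first column of the matrix $B=n^{-1}\sum_iy(\xi_i)y(\xi_i)^\top-I$. Summing over $j$ gives $\|B\|_2\ge c\sqrt{v/n}$. On the other hand, (8) gives
$$
\|B\|\le\operatorname{err}(S_n)+|y(\bar\xi_n)|^2\le(\operatorname{err}(S_n)\wedge1)+2E_n^2 .
$$
By (11), therefore,
$$
\mathcal R(S_n)\ge c\sqrt{v/n}-C(\Gamma_1^2+\Gamma_1^4).
$$
Write $n=tv\log^{20}(ed)$ with $t\ge1$. Then $\log(edn/v)\le21(1+\log t)\log(ed)$, and so
$$
\Gamma_1^2\le C(1+\log t)^{10}\,t^{-1/2}\sqrt{v/n}.
$$
Once $t$ exceeds an absolute constant, the subtracted term is at most half of the first term. ∎

### A.4. Proof of Proposition 3

Relative entropy is convex in its second argument, $\pi P^k=\pi$, and $\int|x-x'|^2\pi(\mathrm dx')=|x-\mu|^2+\operatorname{tr}\Sigma$. So $(\mathrm E_h)$ follows from
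$$
\mathrm{KL}(\delta_xP^k\|\delta_{x'}P^k)\le\frac{|x-x'|^2}{hk}. \tag{12}
$$

(i) Take $\eta=t/k$ in (6) and let $k\to\infty$. The Euler scheme converges because $\nabla f$ is Lipschitz, and relative entropy is lower semicontinuous. Hence $\mathrm{KL}(\delta_xP_t\|\delta_{x'}P_t)\le|x-x'|^2/(4t)$, which implies (12). Condition $(\mathrm D_h)$ follows from (7).

(ii) Each $\pi^z$ is $h^{-1}$-strongly log-concave. It therefore satisfies the Poincaré, log-Sobolev and Talagrand inequalities with constant $h$. The function $\log(\mathrm d\pi^z/\mathrm d\pi^{z'})$ is affine with gradient $(z-z')/h$, so
$$
W_2^2(\pi^z,\pi^{z'})\le2h\,\mathrm{KL}(\pi^z\|\pi^{z'})\le|z-z'|^2 .
$$
Using the same Gaussian noise in the first stage gives $W_2(\delta_xP,\delta_{x'}P)\le|x-x'|$. Data processing gives $\mathrm{KL}(\delta_xP\|\delta_{x'}P)\le|x-x'|^2/(2h)$. Lemma 8 now yields (12).

Let $x\sim\pi$ and $z\sim\mathcal N(x,hI)$. Then $\pi^z$ is the conditional law of $x$ given $z$, so $\langle g,Pg'\rangle=\mathbb E[\pi^z(g)\pi^z(g')]$. Thus $P$ is self-adjoint and positive semi-definite, and
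$$
\langle g,(I-P)g\rangle=\mathbb E\operatorname{Var}_{\pi^z}(g)\le h\,\pi(|\nabla g|^2).
$$

(iii) The entropy in $(\mathrm E_h)$ is zero. The operator $P$ is an orthogonal projection, and the inequality in $(\mathrm D_h)$ is the Poincaré inequality. ∎

### A.5. Proof of Proposition 4

Here $\xi_i=Y_{i\eta}$ and $h=\eta$.

(Step 1: proof of (2)) Let $(X_i')$ be as in Lemma 9, and let $\hat\Sigma_n'$ be the sample covariance matrix of $X'_{m+1},\dots,X'_{m+n}$. Lemmas 9 and 10 and the stationarity of $Y$ give
$$
|\mathcal R(\hat\Sigma_n')-\mathcal R(S_n)|\le12\beta\eta\sqrt{\kappa d}.
$$

To compare $X$ with $X'$, drive both with the same noise for $\lfloor m/2\rfloor$ steps. Their mean squared distance is then at most $(1-\alpha\eta)^{m-1}r_0^2$. Apply (6) and the joint convexity of relative entropy to the remaining $\lceil m/2\rceil$ steps. This gives
$$
\mathrm{KL}(\delta_{x_0}R_\eta^m\,\|\,\pi R_\eta^m)\le\frac{(1-\alpha\eta)^{m-1}r_0^2}{2\eta m}.
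$$
By data processing, the same bound holds for the densities $\rho,\rho'$ of the two retained samples. For any function $g$ with $|g|\le1$,
$$
\Big|\Big(\int g^2\rho\Big)^{1/2}-\Big(\int g^2\rho'\Big)^{1/2}\Big|\le\Big(\int\big(\sqrt\rho-\sqrt{\rho'}\big)^2\Big)^{1/2}\le\mathrm{KL}(\rho\|\rho')^{1/2}.
$$
Taking $g$ to be the truncated error proves (2).

Condition (3) makes the first term of (2) at most $\varepsilon/4$. Either lower bound on $m$ makes the second term at most $\varepsilon/4$. Hence
$$
|\mathcal R(\hat\Sigma_n)-\mathcal R(S_n)|\le\varepsilon/2\qquad\text{for all }n. \tag{13}
$$
Lemma 10 also gives $\operatorname{tr}\Sigma\ge d/\beta\ge d\eta$, so $\operatorname{tr}\Sigma/\eta\le v\le2\operatorname{tr}\Sigma/\eta$.

(Step 2: upper bound) Write $n=tv\varepsilon^{-2}\log^{10}(d/\varepsilon)$ with $t\ge1$. Then $\log(edn/v)\le C(1+\log t)\log(d/\varepsilon)$, and Theorem 1 gives
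$$
\mathcal R(S_n)\le C\varepsilon(1+\log t)^5\,t^{-1/2}.
$$
This is at most $\varepsilon/2$ for all $t$ above an absolute constant. Now apply (13).

(Step 3: lower bound) By (13), $\mathcal R(S_n)\le3\varepsilon/2<1/2$ for all $n\ge n(\varepsilon)$. Theorem 2(a) therefore gives $n(\varepsilon)>v/(32\log(ed))$. With the constant of Theorem 2(b), put
$$
n'=n(\varepsilon)\vee\lceil Cv\log^{20}(ed)\rceil .
$$
Theorem 2(b) gives $c\sqrt{v/n'}\le3\varepsilon/2$, that is, $n'\ge cv/\varepsilon^2$. Since also $n'\le Cn(\varepsilon)\log^{21}(ed)$, the lower bound follows.

If $\varepsilon\le c\log^{-10}(ed)$ with $c$ small enough, the bound $n'\ge cv/\varepsilon^2$ forces $n'=n(\varepsilon)$. This proves the last assertion. ∎

### A.6. Proof of Proposition 5

(a) If $N\le d$, then $\tilde\Sigma_N$ is singular and its risk equals one. So $N\ge d+1$.

The map $x\mapsto x-\eta\nabla f(x)$ is $1$-Lipschitz. Hence $X_{m+1}$ is a $\sqrt{2\eta(m+1)}$-Lipschitz function of $(Z_1,\dots,Z_{m+1})$. Let $u$ be a unit eigenvector of $\Sigma$ for $\lambda_1$. The Gaussian Poincaré inequality gives
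$$
2\eta(m+1)\ge\operatorname{Var}(u^\top X_{m+1})\ge\mathbb E[u^\top\tilde\Sigma_Nu]\ge\lambda_1\big(1-\mathcal R(\tilde\Sigma_N)\big)\ge\frac{\lambda_1}2 .
$$

(b) Couple each chain $X^k$ to its own stationary diffusion $Y^k$ through a common Brownian motion, independently over $k$. Contraction of ULA and Lemma 9 give
$$
\big\|X^k_{m+1}-Y^k_{(m+1)\eta}\big\|_2\le(1-\alpha\eta)^{m+1}r_0+4\eta\sqrt{\kappa\beta d}.
$$
Apply Lemma 10 and let $m\to\infty$. We find that, for every $N\ge N_{\rm ep}$, the sample covariance matrix of $N$ independent draws from $\pi$ has risk at most $5\varepsilon/4$.

By Proposition 3(iii), Theorem 2(b) applies to independent draws with $h=C_P\vee\operatorname{tr}\Sigma$, for which $d<v\le d+1$. It shows that
$$
N'=N_{\rm ep}\vee\lceil Cv\log^{20}(ed)\rceil\ge cd/\varepsilon^2 .
$$
Part (a) gives $N_{\rm ep}\ge d+1\ge v$, so $N'\le CN_{\rm ep}\log^{20}(ed)$. Thus $N_{\rm ep}\ge cd/(\varepsilon^2\log^{20}(ed))$. Multiplying by the bound $m_{\rm ep}+1\ge\lambda_1/(4\eta)$ from (a) proves (5). ∎
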